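# The Exact Asymptotic Sample Complexity of Linear Ensemble Methods for Multiclass Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guermeur and Paugam-Moisy combine $P$ classifiers on $Q$ categories by a constrained linear regression. They bound the sample size needed so that, with probability $1-\delta$, no combiner with true error above $\epsilon$ has an observed error at most $1-\gamma$ times its true error. We prove that, in the worst case over distributions, this size is equivalent to

$$\frac{\frac W2\ln\frac Q\epsilon+\ln\frac1\delta}{\mathrm{kl}((1-\gamma)\epsilon,\epsilon)},\qquad W=(Q-1)(P(Q-1)+1),$$

where kl is the binary relative entropy. The equivalence holds as $PQ$ and $Q/\epsilon$ tend to infinity, uniformly for $\gamma\in\,]0,1]$ and for $\epsilon,\delta$ bounded away from 1. Bounds on the size of the coefficients do not change it, provided that they leave a neighbourhood of the uniform combiner feasible.

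**Keywords:** Multiclass discrimination, uniform convergence, lower bounds

**Résumé**

Nous donnons un équivalent de la taille d'échantillon qui assure, dans le pire des cas, la convergence uniforme relative de l'erreur d'une combinaison linéaire de $P$ classifieurs à $Q$ catégories. Il vaut lorsque $PQ$ et $Q/\epsilon$ tendent vers l'infini, uniformément en la précision relative $\gamma$, le seuil d'erreur $\epsilon$ et le risque $\delta$ restant éloignés de 1.

**Mots-clés :** Discrimination multiclasse, convergence uniforme, minorations

## 1 Introduction

The Multivariate Linear Regression (MLR) combiner of Guermeur and Paugam-Moisy [8] maps several estimates of the class posterior probabilities to a new one. Its authors bound its sample complexity, and suggest that constraints on the coefficients, or covering numbers, could improve the bound. We determine how much can be gained.

The model is a linear multiclass classifier with $W$ free parameters. The graph dimension of such classifiers was located up to a logarithmic factor in [4], the lower bound of [3] for intersections of half-spaces shows that a factor $\ln Q$ is needed, and the exact Natarajan dimension is given in [12]. Uniform convergence for half-spaces is studied in [11]. Passing from a dimension to a sample size loses at least constant factors, and for a dimension of order $W\ln Q$ it produces the product $\ln Q\cdot\ln(1/\epsilon)$. The closest result with precise constants that we know is that of Komlós, Pach and Woeginger [10]. It concerns zero observed error and the worst set systems of VC dimension $n$, for which the coefficient of $\epsilon^{-1}\ln\epsilon^{-1}$ lies between $n-2$ and $n$ as $\epsilon\to0$.

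We prove upper and lower bounds for the combiner whose ratio tends to 1 when $PQ$ and $Q/\epsilon$ grow, with $\epsilon$ and $\delta$ bounded away from 1. One formula covers zero observed error, small relative deviations and arbitrarily high confidence. Section 2 states it, and Sections 3 and 4 prove the two bounds.

## 2 Specification of the problem and main result

Let $P\ge1$, $Q\ge2$, and let $U$ be the probability simplex of $\mathbb R^Q$. We identify a description with the vector $x\in U^P$ of the outputs of the classifiers. The combiner computes $g_k(x)=v_k^Tx$, $(1\le k\le Q)$, where $v=[v_{k,l,m}]$ belongs to

$$V=\Big\{v\in\mathbb R_+^{PQ^2}:\ \forall(l,m),\ \sum_k(v_{k,l,m}-v_{k,l,Q})=0,\ \ \sum_{k,l,m}v_{k,l,m}=Q\Big\}.$$

It selects the category of largest score, ties being broken by a fixed order. Let $H$ be the resulting family of discriminant functions. We set

$$d=P(Q-1)+1,\qquad W=(Q-1)d,\qquad \Lambda=\ln(Q/\epsilon).$$

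The affine dimension of $U^P$ is $d-1$, and $d\ge Q$. Given a distribution $p$ on $U^P\times\{1,\dots,Q\}$ and an $N$-sample $s$, let $E(h)$ and $E_s(h)$ be the true and observed errors of $h$.

**Definition 1** ([8], in the worst case over $p$) *The sample complexity $N_0$ is the least $N\geq 1$ such that*

$$\Delta(N):=\sup_p\ p^N\{s:\exists h\in H,\ E(h)>\epsilon,\ E_s(h)\le(1-\gamma)E(h)\}\le\delta.$$

In this notation, the bound of [8] reads

$$N_0\le\frac8{\gamma^2\epsilon}\left[\ln\frac4\delta+\frac{QW}2\ln\frac{24Q(Q-1)}{\gamma^2\epsilon}\right].\tag{1}$$

Let $\mathrm{kl}(a,u)=a\ln\frac au+(1-a)\ln\frac{1-a}{1-u}$, and define

$$I=\mathrm{kl}((1-\gamma)\epsilon,\epsilon),\qquad N^*=\frac{W\Lambda/2+\ln(1/\delta)}{I}.$$

**Theorem 1** *For every $\theta\in\,]0,1[$ there is a constant $C_\theta$ with the following property. Let $\gamma\in\,]0,1]$ and $\epsilon,\delta\in\,]0,1-\theta]$, and suppose that $d\ge C_\theta$ and $Q/\epsilon\ge C_\theta$. Then*

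*(i) $\Delta(N)\le\delta$ for all $N\ge(1+\theta)N^*$;*

*(ii) $\Delta(N)>\delta$ for all $1\le N\le(1-\theta)N^*$.*

Both size conditions hold as soon as $Q\ge C_\theta$, whatever $P$ is. They also hold for fixed $Q$ if $P$ is large and $\epsilon$ is small.

We shall use Taylor's formula for the relative entropy:

$$\mathrm{kl}((1-\gamma)u,u)=\gamma^2uJ(\gamma,u),\qquad J(\gamma,u)=\int_0^1\frac{(1-t)\,dt}{(1-\gamma t)(1-u+\gamma ut)}.\tag{2}$$

The function $J$ is non-decreasing in $u$ and satisfies $1/2\le J\le1/(1-u)$. By dominated convergence it is continuous, hence uniformly continuous, on $[0,1]\times[0,1-\theta/2]$.

Since Theorem 1 is uniform in $\gamma$, it also gives the best constant in the usual additive bound.

**Theorem 2** *Let $Q$ and $N/(W\ln Q)$ tend to infinity, $P$ being arbitrary, and fix $a>0$. Then*

$$\sup_p\ p^N\left\{s:\exists h\in H,\ E(h)-E_s(h)\ge a\sqrt{\frac{W\ln Q}N}\right\}$$

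*tends to 1 if $a<1/2$, and to 0 if $a>1/2$.*

To deduce this from Theorem 1, fix a small $\theta$. Take $\epsilon=1/2$, $\delta=1-\theta$ and $\gamma=(1-\theta)\sqrt{W\ln Q/N}$. As $J(0,1/2)=1$, we have $NI\sim(1-\theta)^2W\Lambda/2$, so (ii) eventually applies. It yields a deviation of at least $\gamma/2$ with probability above $1-\theta$, which proves the first assertion.

For the second, set $\epsilon_j=(1-\theta)^j$ for $j\ge1$, and $t^2=(1+\theta)(W+2)\ln(4Q)/(4N)$. We show that the functions with $\epsilon_j<E(h)\le\epsilon_j/(1-\theta)$ all satisfy $E(h)-E_s(h)\le t/(1-\theta)$, except with probability $\epsilon_j/Q$. This is trivial if $t>\epsilon_j$. Otherwise, (2) and Pinsker's inequality give

$$N\,\mathrm{kl}(\epsilon_j-t,\epsilon_j)\ge\frac{Nt^2}{2\min(\epsilon_j,1/4)}\ge(1+\theta)\Big(\frac W2+1\Big)\ln\frac Q{\epsilon_j},$$

because $\min(u,1/4)\ln(Q/u)\le\frac14\ln(4Q)$ on $]0,1]$. So (i) applies with $\gamma=t/\epsilon_j$ and $\delta=\epsilon_j/Q$. The exceptional probabilities sum to at most $1/(\theta Q)$. $\square$

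In the next two sections, $\theta$ is fixed and $\eta\le\theta/6$ is a positive number chosen small enough in terms of $\theta$. The symbol $o_\eta$ stands for a quantity that tends to 0 with $\eta$, uniformly in all the parameters other than $\theta$. The constants $C$, and the meaning of "large", depend only on $\theta$ and $\eta$.

## 3 Control of the deviations

The upper bound uses a single property of the model.

**Definition 2** *Let $W,Q\ge2$. A family of classifiers parametrized by $w\in\mathbb R^W$ is $(W,Q)$-polyhedral if, for each example, the parameters that classify it correctly form an intersection of at most $Q$ half-spaces. These may be open, closed, empty or the whole space. The term also applies to subfamilies.*

The family $H$ is polyhedral, with $w$ the coefficients of the $Q-1$ affine functions $g_k-g_Q$. So is every family $x\mapsto\arg\max_{k\le Q}w^T\Psi(x,k)$, where $\Psi$ takes values in $\mathbb R^W$. We make the usual measurability assumptions.

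**Theorem 3** *Assertion (i) of Theorem 1 holds for every $(W,Q)$-polyhedral family, without the condition on $d$.*

Two lemmas are needed. Given a list of examples, the *pattern* of a classifier is the set of positions at which it errs.

**Lemma 1** *On $T$ examples, the number of patterns of size at most $j$ of a $(W,Q)$-polyhedral family is at most*

$$\left(32\sqrt{Q\,(1+T/W)(1+j/W)}\right)^W.$$

A count of the cells cut out by all the hyperplanes would give $Q$ in place of $\sqrt Q$. The corresponding gain for arrangements of polyhedra in fixed dimension is proved in [1]. We need the dependence on $W$ and on $j$, which we obtain by the sampling method of Clarkson and Shor [2]. We use McMullen's upper bound theorem [14] in the following form: a polytope of dimension $W$ with at most $f$ facets has at most $2\binom f{\lfloor W/2\rfloor}\le2(2ef/W)^{W/2}$ vertices.

To prove the lemma, assume $j\le T$. Choose one parameter for each pattern, and a simplex $\Sigma$ containing these parameters in its interior. Replace the trivial half-spaces by ones with remote boundaries. Then move the hyperplanes slightly, without changing the half-spaces to which the chosen parameters belong, so that they avoid these parameters and are in general position together with the facet hyperplanes of $\Sigma$. Example $i$ now defines a closed polyhedron $\Gamma_i$.

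A hyperplane through $z\in\Sigma$ is *active* if it is one of those defining $\Sigma$ or a polyhedron $\Gamma_i$ that contains $z$. Call $z$ a *corner* if it has $W$ active hyperplanes. Its *depth* is the number of $i$ with $z\notin\Gamma_i$.

Given a pattern $S$, let $z$ maximize the Euclidean norm on the non-empty compact set

$$\{z\in\Sigma:\ z\in\Gamma_i\text{ for }i\notin S,\ \ z\notin\operatorname{int}\Gamma_i\text{ for }i\in S\}.$$

If $z$ had fewer than $W$ active hyperplanes, they would contain a common line through $z$. A short segment of this line centred at $z$ would stay in the set, contradicting maximality. So $z$ is a corner, of depth at most $|S|$. It determines whether $i\in S$, except for the at most $W$ indices with $z\in\partial\Gamma_i$. Each corner thus accounts for at most $2^W$ patterns.

Now keep each $\Gamma_i$ independently with probability $\pi=W/(W+j)$, and let $Y$ be the number kept. Their intersection with $\Sigma$ is empty or is a polytope of dimension $W$ with at most $QY+W+1\le Q(Y+W)$ facets. A corner of depth at most $j$ is one of its vertices with probability at least $\pi^W(1-\pi)^j\ge(\pi/e)^W$.

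For non-decreasing $\varphi$, the binomial variable $Y$ satisfies $\mathbb E[Y\varphi(Y)]\le T\pi\,\mathbb E\varphi(Y+1)$. Hence $\mathbb E(Y+a)^n\le(T\pi+a)\,\mathbb E(Y+a+1)^{n-1}$ for $a\ge0$. By induction, $\mathbb E(Y+W)^W\le(T\pi+2W)^W$. With Jensen's inequality, the number of patterns is therefore at most

$$2^W\Big(\frac e\pi\Big)^W2\Big(2eQ\Big(\frac{T\pi}W+2\Big)\Big)^{W/2}\le\Big(48e^3Q\Big(1+\frac TW\Big)\Big(1+\frac jW\Big)\Big)^{W/2},$$

and $48e^3<32^2$. $\square$

**Lemma 2** *Let $0<r\le\min(u,1)$ and $B=420\sqrt{Qu}/r$. Consider $n$ patterns of a $(W,Q)$-polyhedral family on $T$ examples, each of size at most $uT$, any two of which differ in more than $rT$ positions. Then $\ln n\le W\ln(2B\ln B)\le2W\ln B$.*

This is a shallow packing bound in the sense of [7], and we prove it by Dudley's sampling argument [6]. Let $z=(\ln n)/W$. We may assume $z\ge1$. Draw $T'=\lceil3(\ln n)/r\rceil\le4Wz/r$ positions uniformly with replacement. The probability that some two patterns agree on all of them is at most $n^2e^{-rT'}/2<1/2$. By Markov's inequality, applied twice, with probability at least $1/2$ at least half of the patterns have at most $4uT'$ errors on the draw. Some draw thus carries at least $n/2$ distinct patterns of size at most $4uT'$, and Lemma 1 gives

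$$n/2\le\left(32\sqrt{Q(5z/r)(17uz/r)}\right)^W.$$

It follows that $e^z\le Bz$. Since $\ln z\le z/2$, we get $z\le2\ln B$, and then $e^z\le2B\ln B$. $\square$

We now prove Theorem 3, by symmetrization with a long second sample, as in [10], followed by chaining. We use two inequalities of Hoeffding [9] for independent variables. An average of $N$ variables in $[0,1]$, with expectation $u$, is at most $a\le u$ with probability at most $e^{-N\mathrm{kl}(a,u)}$. A sum of $n$ variables in $[-1,1]$ exceeds its expectation by $t$ with probability at most $e^{-t^2/(2n)}$.

Let $N\ge(1+\theta)N^*$ and $A=NI$. By (2),

$$W\Lambda/2\le A\le N\gamma^2\epsilon/\theta.\tag{3}$$

*Symmetrization.* Take $\eta=1/R$ with $R$ an integer. Form a table of $T=RN$ independent examples, with $N$ rows and with $s$ as first column. Suppose that $h$ witnesses the event of Definition 1 for $s$, and let $E'$ be its error rate on the other columns. By Chebyshev's inequality, $E'\ge(1-\eta\gamma)E(h)$ except with probability $1/(\eta^2\gamma^2\epsilon N)$. By (3), this probability is at most $1/2$ for large $\Lambda$.

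When that inequality holds, $E'-E_s(h)\ge(1-\eta)\gamma E'$. The error rate $u=\eta E_s(h)+(1-\eta)E'\le E'$ on the whole table then satisfies

$$u\ge u_0:=(1-2\eta)\epsilon,\qquad u-E_s(h)\ge(1-2\eta)\gamma u.$$

By exchangeability within rows, we may fix the table and let $s$ consist of one uniform entry from each row, chosen independently. For a pattern $S$ on the table, put $u(S)=|S|/T$ and $Z(S)=u(S)-|S\cap s|/N$. Then $\Delta(N)$ is at most twice the supremum over tables of the probability that

$$\exists S:\quad u(S)\ge u_0,\quad Z(S)\ge(1-2\eta)\gamma u(S).\tag{4}$$

*Chaining.* Fix $i\ge0$ with $u_i:=2^iu_0\le1$, and consider the group of patterns with $u_i\le u(S)<2u_i$. Put $\kappa=\theta\eta^3/320$ and $r_l=\kappa u_i4^{-l}$ for $l\ge0$. Let $\mathcal N_l$ be a maximal subset of the group whose members differ pairwise in more than $r_lT$ positions. It is the whole group once $r_lT<1$. Lemma 2 applies with $B\le840\cdot4^le^{\Lambda/2}/\kappa$. For large $\Lambda$, it gives

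$$\ln|\mathcal N_0|\le(1+\eta)W\Lambda/2,\qquad\ln|\mathcal N_l|\le2lW\Lambda\le4lA\quad(l\ge1).$$

Link each $S\in\mathcal N_l$ to some $S'\in\mathcal N_{l-1}$ that differs from it in at most $r_{l-1}T$ positions. At most $r_{l-1}T$ rows contribute to the centred sum $N(Z(S)-Z(S'))$. This sum therefore exceeds

$$t_l=\sqrt{10\,r_{l-1}T\,l\,2^iA}$$

with probability at most $\exp(-5l2^iA)$. Except with probability $2\exp(-2^iA)$, no link exceeds its threshold. Moreover, (3) gives $2^iA\le2N\gamma^2u_i/\theta$, so

$$\sum_{l\ge1}t_l\le4\sqrt{10\,\kappa u_iRN2^iA}\le\eta\gamma u_iN.$$

Suppose that no link exceeds its threshold and that a pattern $S$ of the group satisfies (4). The links lead from $S$ to some $S_0\in\mathcal N_0$ with $|u(S)-u(S_0)|\le\sum_lr_l\le\eta u_i$. Consequently,

$$Z(S_0)\ge\gamma_1u(S_0),\qquad\gamma_1=(1-4\eta)\gamma.$$

For a given $S_0$, this is impossible if $u(S_0)=1$. Otherwise, by (2) and the monotonicity of $J$, it has probability at most $\exp(-2^iA')$, where

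$$A'=N\gamma_1^2u_0J(\gamma_1,u_0)=(1-o_\eta)A\le A.$$

Summing over $\mathcal N_0$ and over the groups, we obtain

$$\Delta(N)\le12\exp\big((1+\eta)W\Lambda/2-A'\big).$$

For small $\eta$ we have $A'\ge(1+2\eta)(W\Lambda/2+\ln(1/\delta))$. The right-hand side is then at most $\delta$ for large $\Lambda$. $\square$

## 4 Choice of a least favourable distribution

Let $\bar v\in V$ be the uniform combiner, all of whose coefficients equal $1/(PQ)$. We prove the lower bound in a stronger form.

**Theorem 4** *Assertion (ii) of Theorem 1 holds even if $v$ is restricted to an arbitrary neighbourhood of $\bar v$ in $V$. It is witnessed by a noise-free distribution with finite support, which does not depend on $N$, $\gamma$ or $\delta$.*

The first step is to remove the constraints on $v$.

**Lemma 3** *Given affine functions $a_1,\dots,a_Q$ on $U^P$, every neighbourhood of $\bar v$ in $V$ contains a combiner whose discriminant function is $\arg\max_ka_k$.*

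Indeed, the first $Q$ coordinates of $x\in U^P$ sum to 1, so we can write $a_k(x)=w_k^Tx$. Set $v_k=\bar v_k+\tau(w_k-\frac1Q\sum_lw_l)$. Then $\sum_kv_k=\sum_k\bar v_k$, so the equality constraints hold. For small $\tau>0$, the vector $v$ is non-negative and lies in the neighbourhood. Finally, $g_k-g_l=\tau(a_k-a_l)$. $\square$

Every finite subset of $\mathbb R^{d-1}$ can be sent into $U^P$ by an injective affine map of $\mathbb R^{d-1}$. We may thus work with arbitrary affine scores on such a subset. Define

$$K=\lceil\eta(Q-1)\rceil,\quad G=\Big\lfloor\frac{Q-1}K\Big\rfloor,\quad D=\Big\lfloor\frac{d-1-K}2\Big\rfloor,\quad M=\lfloor(1-\eta)KGD\rfloor,$$

$$\beta=\max\Big(\eta,\frac\epsilon{1-3\eta}\Big),\qquad L=\Big\lceil\frac{M\beta}\epsilon\Big\rceil-1.$$

We have $\beta\le1-\theta/2$ and $0<\beta-\epsilon\le3\eta$. Also $KG\ge(1-\eta)(Q-1)$ and, since $d\ge Q$, $2D\ge(1-\eta)d-3$. For large $d$, it follows that $M\ge K$ and

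$$M\ge(1-5\eta)\frac W2,\qquad\epsilon<\frac{M\beta}L\le\frac\epsilon{1-\eta},\qquad M\le(1-2\eta)L.\tag{5}$$

Call $1,\dots,L$ *locations* and $1,\dots,K$ *colours*. To draw an example from $p$, choose a uniform location $c$ and, independently, a vector $\omega\in\{0,1\}^K$ of independent Bernoulli($\beta$) bits. The description is

$$x(c,\omega)=(c,c^2,\dots,c^{2D},\omega_1,\dots,\omega_K),$$

padded with a zero if necessary, and the category is always $Q$. Splitting the input into a location and an address is a device from the constructions of networks of superlinear VC dimension [13, 16]. Here the address is random, so that each location offers $K$ independent ways of making errors.

An *assignment* is a set of pairs $(c,b)$, each made of a location and a colour, in which every location occurs at most once and every colour at most $GD$ times.

**Lemma 4** *For every assignment, some combiner errs on $x(c,\omega)$ exactly when the assignment contains a pair $(c,b)$ with $\omega_b=1$.*

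To see this, reserve for each colour $b$ its own $G$ categories among the first $Q-1$. Distribute the locations of colour $b$ among them, so that category $k$ receives a set $X_k$ of at most $D$ locations. The function

$$a_k(x(c,\omega))=\omega_b-\frac12-\prod_{c'\in X_k}(c-c')^2$$

is affine in $x(c,\omega)$. It equals $1/2$ if $c\in X_k$ and $\omega_b=1$, and is at most $-1/2$ otherwise. Set $a_Q=0$, give the unused categories the score $-1$, and apply Lemma 3. $\square$

We now prove Theorem 4. Put $\nu=N/L$. Given the sample, call $(c,b)$ *favourable* if at most $(1-\gamma)\beta\nu$ examples have location $c$ and $\omega_b=1$. An assignment of $M$ favourable pairs yields a combiner $h$ with

$$E(h)=M\beta/L>\epsilon,\qquad E_s(h)\le M(1-\gamma)\beta\nu/N=(1-\gamma)E(h).$$

It suffices to show that such an assignment exists with probability greater than $\delta$.

*Probability of a favourable pair.* Call a location *light* if it occurs at most $n=\lfloor\nu+\sqrt\nu/\eta\rfloor$ times in the sample. By Chebyshev's inequality, a location fails to be light with probability at most $\eta^2$. So, with probability at least $1-\eta$, there are at least $(1-\eta)L$ light locations. Condition on a sequence of locations with this property. The pairs with a light location are then favourable independently, each with probability at least

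$$q=\Pr\{\mathrm{Bin}(n,\beta)\le(1-\gamma)\beta\nu\}.$$

We claim that

$$\ln(1/q)\le(1+o_\eta)\,\nu\gamma^2\beta J(\gamma,\epsilon)+C.\tag{6}$$

If $\nu<\eta^{-6}$, this follows from $q\ge(1-\beta)^n\ge(\theta/2)^n$. Otherwise, put $\gamma'=\min(1,\gamma+2\eta^{-2}/\sqrt\nu)$, and let $q'$ be the probability of the same event for $\mathrm{Bin}(n,(1-\gamma')\beta)$. If $\gamma'=1$, then $q'=1$. If not, this binomial variable has mean at most $(1-\gamma)\beta\nu-\sqrt\nu/\eta$ and variance at most $\nu$. In both cases $q'\ge1-\eta^2$. The data processing inequality gives

$$q'\ln(1/q)-\ln2\le\mathrm{kl}(q',q)\le n\gamma'^2\beta J(\gamma',\beta).$$

Now $n\le(1+\eta^2)\nu$ and $\nu\gamma'^2\le(1+\eta)\nu\gamma^2+C$. Furthermore, $|\gamma'-\gamma|\le2\eta$ and $|\beta-\epsilon|\le3\eta$. The uniform continuity of $J$ gives (6). Together with (5), this yields

$$M\ln(1/q)\le(1+o_\eta)NI+CM.\tag{7}$$

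*Existence of an assignment.* Define

$$q_0=\frac{3M\ln(eL/M)}{\eta^2KL}.$$

Since $K\ge\eta Q/2$ and $\eta/(2\epsilon)\le L/M\le1/\epsilon$, we have

$$\ln(1/q_0)\ge\Lambda-\ln(1+\Lambda)-C.\tag{8}$$

In particular, $q_0<1$ for large $\Lambda$.

Suppose that the pairs with a light location are marked independently with probability $q_0$, and take a maximal assignment of marked pairs. If it has fewer than $M$ pairs, then by (5) at least $\eta L$ light locations are unused. By the definition of $M$, at least $\eta K$ colours are used fewer than $GD$ times. By maximality, no pair formed from these locations and these colours is marked. There are at most $(eL/M)^M$ choices for the set of used locations, and $2^K$ for the set of colours. The probability of this situation is therefore at most

$$(eL/M)^M\,2^K\exp(-q_0\eta^2KL)\le2^Ke^{-2M}\le e^{-M}\le\eta.$$

If $q\ge q_0$, monotonicity shows that an assignment of $M$ favourable pairs exists with conditional probability at least $1-\eta$. If $q<q_0$, retain each mark independently with probability $q/q_0$. This produces independent marks of probability $q$, and a given assignment of size $M$ survives with probability $(q/q_0)^M$. Removing the conditioning, we find in both cases that the required assignment exists with probability at least

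$$(1-\eta)^2\min\{1,(q/q_0)^M\}.\tag{9}$$

Finally, let $N\le(1-\theta)N^*$. For small $\eta$ and large $\Lambda$, the estimates (5), (7) and (8) give

$$M\ln\frac q{q_0}\ge(1-o_\eta)\frac{W\Lambda}2-(1+o_\eta)NI\ge\frac{\theta W\Lambda}4-\ln\frac1\delta.$$

Since $(1-\eta)^2>1-\theta\ge\delta$, and $(1-\eta)^2e^{\theta W\Lambda/4}>1$ for large $\Lambda$, the probability (9) exceeds $\delta$. $\square$

Theorems 3 and 4 together establish Theorem 1.

## 5 Discussion

For fixed $\gamma\in\,]0,1]$ and $\epsilon,\delta\in\,]0,1[$, the ratio of the bound (1) to the true sample complexity is equivalent to $16J(\gamma,\epsilon)Q$ as $Q\to\infty$. This is the whole improvement available to any distribution-free method, covering numbers included. The order of the gain has a simple cause: (1) treats the $Q(Q-1)/2$ pairwise comparisons as unrelated. The coefficient $W/2$ is finer, and comes from the convexity of the set of parameters that classify an example correctly. For $Q=2$, $\gamma=1$ and fixed $\delta$, it gives $N_0\sim\frac P{2\epsilon}\ln\frac1\epsilon$ as $P\to\infty$ and $\epsilon\to0$, half the value found in [10] for the worst families of the same VC dimension.

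The constraints proposed in [8] leave $N_0$ unchanged. A positive bound on $\|v_k-v_l\|$, or a common upper bound greater than $1/(PQ)$ on the coefficients, keeps a neighbourhood of $\bar v$ feasible, so Lemma 3 applies. A common upper bound of $1/(PQ)$ or less leaves at most one combiner. The norm-based bound on the VC dimension invoked there requires hyperplanes in canonical form, that is, a margin, which these constraints do not supply.

The proofs apply without change to all affine classifiers on $\mathbb R^{d-1}$ with $Q\le d$ categories. They concern a guarantee that holds for all classifiers at once, and for $\gamma=1$ they describe the worst classifier consistent with the sample. A well-chosen learning algorithm can avoid the factor $\ln Q$ in the realizable case [5, 15]. The threshold $C_\theta$ has not been optimized, and our extremal distribution charges a single category. We have not determined the exact constant for balanced categories, or for fixed $P$ and $Q$ as $\epsilon\to0$.

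## References

[1] B. Aronov, S.W. Bae, S. Cabello, O. Cheong, D. Eppstein, C. Knauer and R. Seidel (2025): Better Late than Never: the Complexity of Arrangements of Polyhedra. *arXiv:2506.03960*.

[2] K.L. Clarkson and P.W. Shor (1989): Applications of Random Sampling in Computational Geometry, II. *Discrete and Computational Geometry*, **Vol. 4**, 387-421.

[3] M. Csikós, A. Kupavskii and N.H. Mustafa (2018): Optimal Bounds on the VC-dimension. *arXiv:1807.07924*.

[4] A. Daniely, S. Sabato and S. Shalev-Shwartz (2012): Multiclass Learning Approaches: A Theoretical Comparison with Implications. *arXiv:1205.6432*.

[5] A. Daniely and S. Shalev-Shwartz (2014): Optimal Learners for Multiclass Problems. *arXiv:1405.2420*.

[6] R.M. Dudley (1978): Central Limit Theorems for Empirical Measures. *Annals of Probability*, **Vol. 6**, 899-929.

[7] K. Dutta, E. Ezra and A. Ghosh (2016): Two Proofs for Shallow Packings. *Discrete and Computational Geometry*, **Vol. 56**, 910-939.

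[8] Y. Guermeur and H. Paugam-Moisy (1998): Linear Ensemble Methods for Multiclass Discrimination. *Research Report 1998-52*, LIP, École Normale Supérieure de Lyon.

[9] W. Hoeffding (1963): Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association*, **Vol. 58**, 13-30.

[10] J. Komlós, J. Pach and G. Woeginger (1992): Almost Tight Bounds for ε-Nets. *Discrete and Computational Geometry*, **Vol. 7**, 163-173.

[11] A. Kontorovich and K.G. Larsen (2026): A Fine-Grained Understanding of Uniform Convergence for Halfspaces. *arXiv:2605.06004*.

[12] J. Liu and B. Li (2026): Exact Natarajan Dimension of Homogeneous Multiclass Linear Predictors. *arXiv:2611.12058*.

[13] W. Maass (1994): Neural Nets with Superlinear VC-Dimension. *Neural Computation*, **Vol. 6**, 877-884.

[14] P. McMullen (1970): The Maximum Numbers of Faces of a Convex Polytope. *Mathematika*, **Vol. 17**, 179-184.

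[15] C. Pabbaraju (2026): The Optimal Sample Complexity of Multiclass and List Learning. *arXiv:2604.24749*.

[16] A. Sakurai (1993): Tighter Bounds of the VC-dimension of Three-layer Networks. Proc. *WCNN'93*, 540-543.
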